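# A Sharp Threshold for Simulating Innovated Data in Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovated transformation turns a Gaussian vector with precision matrix $\Omega$ into one with covariance matrix $\Omega$, but it depends on the unknown $\Omega$. We ask when $n$ observations from a sparse Gaussian graphical model on $p$ nodes can be turned into $m$ observations having the innovated law. For large graphs of bounded degree there is a sharp threshold at $n=(\sqrt p+\sqrt m)^2$. Below it, every procedure has Kullback–Leibler error at least of order $mp/n$, which sampling from an estimate of $\Omega$ attains up to a logarithm. Above it, a diffusion of the sample eigenvectors has error $O(mp\log^2p/n^2)$. In particular, one innovated observation can be generated with vanishing total variation error if $n/p$ tends to a limit above one, and cannot if the limit is below one.

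*Keywords:* Gaussian graphical model, innovated transformation, Le Cam deficiency, majorization, phase transition.

## 1. Introduction

Sparse covariance matrices and sparse precision matrices are two basic models for high-dimensional dependence. The first is easier to work with, since it can be estimated by thresholding the sample covariance matrix [4]. The second describes a Gaussian graphical model. The innovated transformation [11] connects them: if $x\sim N(0,\Omega^{-1})$, then $\Omega x\sim N(0,\Omega)$.

Fan and Lv [9] built their ISEE method on this identity. They estimate the oracle empirical matrix $X\Omega$ by sparse regressions and treat the estimate as a sample from a covariance model. Their theory concerns the resulting estimator of $\Omega$. It does not say whether an actual sample from the covariance model can be obtained. If it can, then every procedure for sparse covariance matrices applies to graphical models with no new analysis.

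This is a question about deficiency in the sense of Le Cam [13]. The closest earlier result is due to Brennan and Bresler [6, Section 9], who convert a Gaussian sample into one with the inverse covariance when $n\gg p^3$, without using sparsity. Under sparsity one might expect a logarithmic sample size to suffice, as it does for estimating the entries of $\Omega$.

We show that the critical sample size for producing $m$ innovated observations is
$$n_*=(\sqrt p+\sqrt m)^2 .$$
Below $n_*$, even graphs of degree one allow essentially no improvement on estimating $\Omega$ and sampling from the estimate. Above $n_*$, the error falls by a factor of $n$, up to logarithms. No lower bound on link strengths is assumed.

Section 2 formulates the problem and describes the procedure. Section 3 states the results, Section 4 gives applications, and Section 5 discusses what remains open. The proofs are in the appendices.

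## 2. Simulating innovated data in Gaussian graphical models

### 2.1. Model setting

Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows, and let $\Omega=\Sigma^{-1}$. As in [9], $\mathcal G(M,K)$ is the class of precision matrices with spectrum in $[M^{-1},M]$ and at most $K$ nonzero off-diagonal entries in each row. The parameter space $\mathcal C$ is one of the following:

- the full class $\mathcal G(M,K)$, in which case we set $s=p$;
- the subclass $\mathcal G_s(M,K)$ with unit diagonal and at most $s$ non-isolated nodes, whose locations are unknown.

A *simulator* is a randomized map from $X$ to an $m\times p$ matrix $Y$. Write $P_\Omega$ for the law of its output and $Q_\Omega=N(0,\Omega)^{\otimes m}$ for the law of $m$ innovated observations. The minimax errors are
$$\mathcal R=\inf\sup_{\Omega\in\mathcal C}\mathrm{KL}(P_\Omega\|Q_\Omega),\qquad \Delta=\inf\sup_{\Omega\in\mathcal C}\mathrm{TV}(P_\Omega,Q_\Omega),$$
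with infima over all simulators. Pinsker's inequality gives $\Delta^2\le\mathcal R/2$. The aim is to reproduce the law of innovated data, not the realized matrix $X\Omega$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2. Simulation by eigenvector diffusion

After whitening by a pilot estimate, we have $\Sigma=I+B$ with $B$ small. For symmetric $H$ and diagonal $\Lambda$, let $\pi(H,\Lambda)$ be the law on $SO(p)$ with density proportional to $\exp\{\mathrm{tr}(U^THU\Lambda)\}$ with respect to Haar measure.

Given its eigenvalues $\Lambda$, the matrix $X^TX$ has eigenvectors with law $\pi(H,\Lambda)$, where
$$H=\{I-(I+B)^{-1}\}/2=B/2-(I+B)^{-1}B^2/2. \tag{1}$$
Under the target law, given its eigenvalues $\Gamma$, the matrix $Y^TY$ has eigenvectors with law $\pi(B/2,\Lambda')$, where $\Lambda'=cI-\Gamma$ and $c$ is any scalar.

To first order in $B$, the task is therefore to change $\Lambda$ into the reflected spectrum $\Lambda'$. Randomly rotating two eigenvectors in their plane moves the two corresponding weights toward each other. Such moves reach $\Lambda'$ when $\Lambda$ majorizes $\Lambda'$, and we show that this happens above $n_*$.

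### 2.3. Simulation procedure

Fix $\kappa,\mu>0$ with $\sqrt\kappa>1+\sqrt\mu$ such that $m'=\lfloor\mu p\rfloor\ge m$ and $n'=\lfloor\kappa p\rfloor$ leaves a positive fraction of the sample unused. Let $C_1$ and $C_2$ be large constants.

a) *Whitening.* Compute the pilot estimate $\widehat\Omega$ of Lemma 1 from $n-n'$ observations. Multiply the other $n'$ rows by $\widehat\Omega^{1/2}$. Write their Gram matrix as $U_0\Lambda U_0^T$, with $\lambda_1>\dots>\lambda_p$ and $U_0$ chosen uniformly among the eigenvector matrices in $SO(p)$.

b) *Eigenvalues.* Draw an $m'\times p$ standard Gaussian matrix $G$ conditioned on $\|G\|\le C_1\sqrt p$. Let $\Gamma$ contain the eigenvalues of $G^TG$ in increasing order. Set $\Lambda'=cI-\Gamma$, where $c$ makes $\mathrm{tr}\,\Lambda'=\mathrm{tr}\,\Lambda$, and set $\delta_i=\lambda_i-\lambda_i'$.

c) *Transfers.* Visit the indices in increasing order. An index with $\delta_i>0$ adds that amount to a well-mixed pool, and an index with $\delta_j<0$ withdraws $|\delta_j|$. Let $f_{ij}\ge0$ be the part of the withdrawal by $j$ that came from $i<j$. Then
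$$\delta_i=\sum_{j>i}f_{ij}-\sum_{j<i}f_{ji}. \tag{2}$$
This step *fails* if a withdrawal cannot be met, if some $f_{ij}>C_2$, or if $\|\Lambda\|>C_2p$.

d) *Eigenvectors.* If step c) fails, draw $V$ from Haar measure. Otherwise put $\Lambda(t)=(1-t)\Lambda+t\Lambda'$, and let $\partial_{ij}$ be the derivative with respect to the angle of a rotation of columns $i$ and $j$. Starting from $U_0$, run the diffusion with generator
$$\mathcal L_t=\sum_{i<j}\frac{f_{ij}}{2\{\lambda_i(t)-\lambda_j(t)\}}\,\partial_{ij}^2 \tag{3}$$
until time $t_1=1-1/p$. Call the endpoint $V$.

e) *Output.* Draw an $m'\times p$ standard Gaussian matrix conditioned to have Gram matrix $V\Gamma V^T$. Multiply it by $\widehat\Omega^{1/2}$ and keep the first $m$ rows.

### 2.4. Comparisons with existing methods

Like ISEE, the procedure starts from sparse regressions. It then uses the remaining data to carry the links that the regressions missed into the output, without locating them.

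The reduction in [6] inverts the sample covariance matrix and needs Wishart and inverse Wishart laws to be close. Other reductions that avoid estimating the parameter include sample amplification [2], changes of noise distribution [14], and the passage from spiked covariance to spiked Wigner models [7].

Generators of the form (3) appear in the eigenvector flow of Bourgade and Yau [5], where the rates come from Dyson Brownian motion. Here the rates are chosen to reach a prescribed spectrum. We analyze the flow by Yau's relative entropy method [17].

## 3. Asymptotic optimality and the sharp threshold

### 3.1. Technical conditions

All limits are taken as $n\to\infty$, and $p,m,s,K$ may depend on $n$.

**Condition 1.** The constant $M>1$ is fixed, $K\ge1$, $2\le s\le p$, and $n=O(p)$.

**Condition 2.** $K^2\log p=o(n)$.

**Condition 3.** $n=O\{\max(m,s)\}$.

Condition 1 allows $p$ to be arbitrarily larger than $n$. Condition 2 is used only for upper bounds. Condition 3 is used only for lower bounds, and it follows from Condition 1 for the full class.

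Sampling from an estimate gives the following benchmark.

**Proposition 1.** Under Conditions 1–2, $\mathcal R=O(msK\log p/n)$.

### 3.2. Main results

**Theorem 1.** Assume Conditions 1–2 and $\liminf n/n_*>1$. Then
$$\mathcal R=O\!\left(\frac{msK^3\log^2p}{n^2}\right).$$

**Theorem 2.** Assume Conditions 1 and 3 and $\limsup n/n_*<1$. Then:

a) $\mathcal R\ge c\,ms/n$ for some constant $c>0$ and all large $n$;

b) $\liminf\Delta>0$;

c) $\Delta\to1$ if $\min(m,s)\to\infty$.

For bounded $K$, Theorem 2 shows that the benchmark is optimal below $n_*$ up to a factor $\log p$. The two theorems also give a zero–one law in total variation.

**Corollary 1.** Assume Conditions 1 and 3, $\min(m,s)\to\infty$, and $\min(m,s)K^3\log^2n=o(n)$. Then $\Delta\to0$ if $\liminf n/n_*>1$, and $\Delta\to1$ if $\limsup n/n_*<1$.

Indeed, above the threshold we have $m,s,p\le n$. Condition 2 then holds, and the bound of Theorem 1 tends to zero.

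### 3.3. A second obstruction

For the full class with $m$ proportional to $p$, the bound of Theorem 1 is $O(K^3\log^2p)$. It cannot be improved to $o(1)$ just above the threshold.

**Theorem 3.** Let $\mathcal C=\mathcal G(M,K)$ with $M>1$ and $K\ge2$. Suppose that $n/p\to\kappa>0$, $m/p\to\mu\in(0,\infty)$, and $\kappa+\mu<2(1+\sqrt\mu)^2$. Then $\liminf\mathcal R>0$.

For example, take $m=p$ and fixed $K\ge2$. If $\kappa<4$, then $\mathcal R$ lies between constant multiples of $p$ and $p\log p$. If $4<\kappa<7$, it lies between constant multiples of $1$ and $\log^2p$.

## 4. Applications

### 4.1. Transfer of covariance procedures

Suppose that the bound of Theorem 1 tends to zero. Any test, estimator or confidence set for a sparse covariance matrix can then be applied to the simulated rows. Its error probabilities agree, up to $o(1)$ uniformly over $\mathcal C$, with those for $m$ independent $N(0,\Omega)$ observations. This includes tuning by cross-validation as in [4], whose analysis uses independence of the rows.

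### 4.2. Ultra-large graphs

For the full class with bounded $K$ and $m=1$, the threshold is $n\sim p$. When $p\gg n$, a single simulated observation has Kullback–Leibler error at least of order $p/n$. In the ultra-large setting of [9], the passage from precision to covariance is therefore valid for particular estimation tasks but cannot hold for the law of the data.

## 5. Discussions

The location of the threshold is exact, but we have not determined the optimal powers of $K$ and $\log p$. When both $m$ and $s$ are proportional to $n$, we do not know the exact sample size at which the error vanishes. Theorem 3 shows that for the full class and Kullback–Leibler error it exceeds $n_*$.

The lower bounds use links of strength about $n^{-1/2}$, so they do not apply under a minimum signal condition such as that of [9, Theorem 2]. We have also not analyzed a time discretization of (3).

## Appendix A. Proofs of main results

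We use three standard facts.

**(F1)** Let $\pi\propto e^h$ be a law on $SO(p)$ or on a convex subset of Euclidean space, and suppose that $\mathrm{Ric}-\mathrm{Hess}\,h\ge\rho>0$. Then, for every law $\nu$ and every $L$-Lipschitz $f$,
$$\mathrm{KL}(\nu\|\pi)\le\frac1{2\rho}E_\nu\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2,\qquad \log E_\pi e^{f-E_\pi f}\le\frac{L^2}{2\rho},$$
$$|E_\nu f-E_\pi f|\le L\{2\,\mathrm{KL}(\nu\|\pi)/\rho\}^{1/2}.$$
These are the Bakry–Émery criterion and its usual consequences [3]. With the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$ [1].

**(F2)** Let $G$ be an $a\times p$ standard Gaussian matrix with $a/p\to\alpha>0$. The spectral distribution of $G^TG/p$ tends to the Marchenko–Pastur law $\mathrm{MP}_\alpha$, which has density $\{4\alpha-(1+\alpha-t)^2\}_+^{1/2}/(2\pi t)$ and an atom $(1-\alpha)_+$ at zero. The extreme eigenvalues tend to $(\sqrt\alpha-1)_+^2$ and $(\sqrt\alpha+1)^2$. Deviations of fixed size have probability $O(e^{-cp})$. If $a/p\to0$, all nonzero eigenvalues tend to one. See [1, 8].

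**(F3)** The divergence from a product law is at least the sum of the divergences of the corresponding marginals.

### A.1. Proofs of Proposition 1 and Theorem 1

For Proposition 1, sample from $N(0,\widehat\Omega)$. Given the pilot, the divergence is at most $Cm\|B\|_F^2$, with $B$ as in Lemma 1. That lemma and the deterministic bound $\|B\|_F^2\le Cp$ give the result.

For Theorem 1, it suffices to treat subsequences along which $n/p$ and $m/p$ converge. We can then choose $\kappa$ and $\mu$ as in Section 2.3. We first bound the divergence of all $m'$ rows.

By convexity we may condition on the pilot. The conditional law of the output given its Gram matrix is correct, so it suffices to compare the laws of $(\Gamma,V)$. By the chain rule and convexity, their divergence is at most the divergence for $\Gamma$ plus
$$E\,\mathrm{KL}\{\mathrm{Law}(V\mid\Lambda,\Gamma)\,\|\,\pi(B/2,\Lambda')\}.$$

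The divergence inside this expectation is always $O(p^2)$. Indeed, $\|B\|$ is bounded, and the target density is at least $e^{-Cp^2}$. The density of $V$ is at most $e^{Cp^2}$, since the diffusion preserves Haar measure. The divergence for $\Gamma$ is also always $O(p^2)$, by Lemma 4. Hence the exceptional events in Lemmas 1 and 2 contribute $O(p^{-8})$.

Outside those events, Lemmas 3 and 4 give the bound
$$C\{(\mathrm{tr}B)^2+(p\|B\|^2+p^{-1})\|B\|_F^2+e^{-p}\}=O(sK^3\log^2p/p),$$
where we used Lemma 1, $n\asymp p$ and $s\le p$.

Finally, the $m'$ rows are exchangeable. By (F3), the divergence of the first $m$ rows is at most this bound divided by $\lfloor m'/m\rfloor$. ∎

### A.2. Proof of Theorem 2

In Parts 1–4 we assume $p,m\le4n$. Passing to a subsequence, let $n/p\to\kappa\in(0,\infty)$ and $m/p\to\mu\in[0,\infty)$, where $\sqrt\kappa<1+\sqrt\mu$. Then
$$b:=\kappa-(\sqrt\kappa-1)_+^2<1+2\sqrt\mu .$$

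*Part 1: the prior and the statistic.* Fix small $\theta,\zeta>0$, and put
$$\epsilon=\theta/\sqrt p,\qquad k=\lfloor\min(s/2,\zeta p)\rfloor,\qquad \omega=mk/p.$$
Condition 3 gives $\omega\asymp\min(m,k)$.

For a pair $e=\{i,j\}$, let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Choose disjoint pairs $e_1,\dots,e_k$ and signs $\sigma_1,\dots,\sigma_k$ uniformly at random. Set $A=\sum_l\sigma_lE_{e_l}$ and $\Omega=I+\epsilon A$, which lies in $\mathcal C$ for large $n$. Let $P$ and $Q$ be the joint laws under an arbitrary simulator and under the target. Write $S=X^TX$ and $T=Y^TY$.

Let $t_+=(1+\sqrt\mu)^2$, and fix $\eta\in(0,1/4)$ with $2\eta<1+2\sqrt\mu-b$. Let $g:\mathbb R\to[0,1]$ be Lipschitz, equal to one within distance $\eta$ of $t_+$, and zero beyond distance $2\eta$. Put $F=g(T/p)$. Then $0\preceq F\preceq I$, $\operatorname{rank}F\le m$, and
$$\|F(Y)-F(Y')\|_F\le Cp^{-1/2}\|Y-Y'\|_F. \tag{4}$$
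To see (4), apply $x\mapsto g(x^2/p)$ to the symmetric dilation of $Y$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

Let $Z_l=\sigma_lF_{e_l}$, so that $\sum_lZ_l=\mathrm{tr}(AF)/2$, and define
$$W=(p/\omega)^{1/2}\Big\{\sum_{l}Z_l-\frac{k\epsilon b}{p}\,\mathrm{tr}F\Big\}.$$
We have $\|A\|=1$ and $\|A\|_F^2=2k$, and $F(Y)-F(Y')$ has rank at most $2m$. By (4), $W$ is Lipschitz in $Y$ with a constant that may depend on $\zeta$ but not on $n$.

*Part 2: the target law.* Work in an eigenbasis of $\Omega$, and let $I_\pm$ index the eigenvalues $1\pm\epsilon$. For $i\in I_+$ and $j\in I_-$, rotate columns $i$ and $j$ of $Y$. The derivative of $F_{ij}$ is $F_{ii}-F_{jj}$, and that of the log density is $-2\epsilon T_{ij}/(1-\epsilon^2)$. Integration by parts gives
$$E_Q\sum_lZ_l=\frac{\epsilon}{(1-\epsilon^2)k}\,E_Q\sum_{i\in I_+,\,j\in I_-}F_{ij}T_{ij}.$$

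Write $Y=G\Omega^{1/2}$, and let $F^0,T^0$ be computed from $G$. In the last sum, $T_{ij}=(1-\epsilon^2)^{1/2}T^0_{ij}$, and the $T^0_{ij}$ have total second moment $k^2m$. By (4),
$$E\|F-F^0\|_F^2\le C\epsilon^2mk/p. \tag{5}$$
Replacing $F$ by $F^0$ thus changes the expected sum by at most $C\theta k^2m/p$. It changes $E\,\mathrm{tr}F$ by $o(m)$.

By exchangeability and $E\max_i|T^0_{ii}-m|=o(p)$,
$$p(p-1)\,EF^0_{12}T^0_{12}=E\,\mathrm{tr}\{F^0(T^0-mI)\}+o(mp).$$
The right side is $O(mp)$, and it is at least $p(1+2\sqrt\mu-2\eta)E\,\mathrm{tr}F^0-o(mp)$. By (F2), $E\,\mathrm{tr}F^0\ge cm$. For small $\theta$ and large $n$ we obtain
$$c_1\theta\sqrt\omega\le E_QW\le C\theta\sqrt\omega, \tag{6}$$
where $c_1>0$ does not depend on $\theta$ or $\zeta$. The conditional mean of $W$ is the same for every $\Omega$ in the prior, so (F1) gives $\mathrm{Var}_QW=O(1)$.

*Part 3: the simulator.* Let $\mathcal H_l$ be generated by $X$, $Y$ and all signed pairs except the $l$th. Let $J$ be the set of the $v=p-2k+2$ nodes not covered by those pairs.

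The determinant of $\Omega$ is constant under the prior, and $Y$ is independent of $\Omega$ given $X$. Given $\mathcal H_l$, the signed pair $(\sigma,\{i,j\})$ in $J$ therefore has probability proportional to $\exp(-\sigma\epsilon S_{ij})$.

Let $N$ be the matrix on $J$ with zero diagonal and off-diagonal entries $\sinh(\epsilon S_{ij})-\epsilon S_{ij}$. Since $F\succeq0$,
$$E_P(Z_l\mid\mathcal H_l)=\frac{-\sum_{i\ne j\in J}F_{ij}\sinh(\epsilon S_{ij})}{\sum_{i\ne j\in J}\cosh(\epsilon S_{ij})}\le\frac{\mathrm{tr}F}{v(v-1)}\Big[\epsilon\big\{\max_iS_{ii}-\lambda_{\min}(S)\big\}+\|N\|\Big].$$

Because $\|\Sigma-I\|\to0$, the quantity $\{\max_iS_{ii}-\lambda_{\min}(S)\}/p$ tends to $b$ in $L^1$. Also $E\|N\|\le C\theta^3\sqrt p$. Lemma 5 gives this for the unmatched nodes, and the two remaining rows have expected Euclidean norm at most $C\theta^3\sqrt p$. Consequently there are $\xi_l\ge0$ such that
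$$E_P(Z_l\mid\mathcal H_l)\le\frac{\epsilon b}{p}\,\mathrm{tr}F+\frac{\epsilon m}{p}\,\xi_l,\qquad E\xi_l\le\beta:=C(\zeta+\theta^2)+o(1). \tag{7}$$

Thus $E_PW\le\beta\theta\sqrt\omega$. Choose $\theta,\zeta$ so that $\beta\le c_1/2$. Applying (F1) for each $\Omega$ and averaging gives $\sup_\Omega\mathrm{KL}(P_\Omega\|Q_\Omega)\ge c\omega$. The same bound holds for the prior average of the divergence. This proves a).

*Part 4: total variation.* For $L\ge1$, let $\mathcal D=\{\sum_{i\ne j}F_{ij}^4\le Lm^2/p^2\}$. Orthogonal invariance gives $E(F^0_{12})^4\le Cm^2/p^4$. Together with (5), this yields $Q(\mathcal D^c)\le CL^{-1/2}$.

Under $P$ we have $E\cosh^2(\epsilon S_{ij})\le C$ for $i\ne j$. The conditional law in Part 3 and the Cauchy–Schwarz inequality give $E_PZ_l^21_{\mathcal D}\le C\sqrt L\,m/p^2$. Now reveal $(X,Y)$, and then the signed pairs one at a time. The Doob decomposition and (7) give
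$$W1_{\mathcal D}\le\mathcal M+\theta\sqrt\omega\,\xi, \tag{8}$$
where $E\mathcal M=0$, $E\mathcal M^2\le C\sqrt L$, $\xi\ge0$ and $E\xi\le\beta$.

Suppose that $\omega\to\infty$. The event $\mathcal D\cap\{W\ge c_1\theta\sqrt\omega/2\}$ has $Q$-probability at least $1-CL^{-1/2}-o(1)$ and $P$-probability at most $4\beta/c_1+o(1)$. Let $n\to\infty$, and then let $L\to\infty$ and $\theta,\zeta\to0$. This proves c).

For b), it remains to treat $\omega$ bounded above and away from zero. Let $\overline W$ be $W1_{\mathcal D}$ clipped to $[-u,u]$. By (6) and (8),
$$E_Q\overline W-E_P\overline W\ge(c_1-\beta)\theta\sqrt\omega-CL^{-1/4}-C\sqrt L/u.$$
Taking $L$ and then $u$ large makes the right side at least a positive constant. The left side is at most $2u\sup_\Omega\mathrm{TV}(P_\Omega,Q_\Omega)$, which proves b).

*Part 5: larger $p$ and $m$.* Put $p_0=\min(p,4n)$, $m_0=\min(m,4n)$ and $s_0=\min(s,p_0)$. These values satisfy the assumptions of Parts 1–4. A simulator for the original problem gives one for the smaller problem, by appending independent standard normal columns and deleting part of the output. Hence b) and c) follow.

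For a), take $\lfloor s/s_0\rfloor$ disjoint groups of $p_0$ nodes, with independent copies of the prior. Split the output rows into $\lfloor m/m_0\rfloor$ groups of size $m_0$. The resulting blocks are independent under $Q_\Omega$. After averaging over the parameters of the other node groups, each block is the output of a simulator for the smaller problem. By (F3) and convexity, the divergence is at least
$$\lfloor s/s_0\rfloor\lfloor m/m_0\rfloor\,c\,m_0s_0/n\ge c\,ms/(4n).\qquad∎$$

### A.3. Proof of Theorem 3

Suppose that some simulators have $\sup_\Omega\mathrm{KL}(P_\Omega\|Q_\Omega)\to0$ along a subsequence. Define $F$ as in Section A.2, now with $\eta$ so small that $2(t_+-2\eta)>\kappa+\mu$. Put $\widetilde T=T-mI$, $\epsilon=\theta/\sqrt p$ and $k=\lfloor\zeta p\rfloor$.

*Part 1: adding one or two links.* Let $\Omega_0=I+\epsilon A_0$, where $A_0$ is a uniformly random signed graph consisting of $k$ single edges and $k$ paths of length two, all vertex disjoint. Let $J$ be the set of unused nodes. In this proof $E_P$ and $E_Q$ refer to this prior.

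For distinct pairs $e,e'\subset J$, consider the likelihood ratio of $X$ under $\Omega_0+\epsilon(\sigma E_e+\sigma'E_{e'})$ against $\Omega_0$. Multiply it by $\sigma\sigma'$, average over the signs, and call the result $\ell^X_{ee'}$. Define $\ell^X_e$ in the same way for one added edge, and put $\ell^X=\sum_e\ell_e^XE_e$. Define $\ell^Y_{ee'}$, $\ell^Y_e$ and $\ell^Y$ from the target likelihood. With $w_{ee'}=\mathrm{tr}(FE_eFE_{e'})$, we claim that
$$E_P\sum_{e\ne e'}w_{ee'}\ell^X_{ee'}=E_Q\sum_{e\ne e'}w_{ee'}\ell^Y_{ee'}+o(p^2), \tag{9}$$
$$E_P\,\mathrm{tr}(F\widetilde TF\ell^X)=E_Q\,\mathrm{tr}(F\widetilde TF\ell^Y)+o(p^2). \tag{10}$$

To prove (9), first add two disjoint signed edges at random. They are exchangeable with the other single edges. The mean of $\sigma\sigma'w_{ee'}$ is therefore the mean of its sum over all ordered pairs of distinct single edges, divided by $(k+1)(k+2)$. By (4) and $\|F\|\le1$, this sum is $O(1)$-Lipschitz in $Y$. By (F1), its means under the simulator and the target differ by $o(1)$. Changing measure to $\Omega_0$ and multiplying by the $O(p^4)$ choices of $(e,e')$ gives the part of (9) with disjoint pairs.

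For adjacent pairs, add a random path. The sum over the $k+1$ paths is again $O(1)$-Lipschitz, and there are $O(p^3)$ choices. For (10), add one edge. The sum of $\sigma\,\mathrm{tr}(F\widetilde TFE_e)$ over the $k+1$ single edges is $O(p)$-Lipschitz, and there are $O(p^2)$ choices.

*Part 2: expansions.* Write $O_*(x)$ for a variable whose $L^q$ norm is at most $C_qx$ for each fixed $q$ and all large $p$. Under $\Omega_0$, the columns indexed by $J$ are independent standard Gaussian vectors, both for $X$ and for the target $Y$. The Gaussian densities give
$$\ell_e^X=-\epsilon S_e+O_*(\theta^2),\qquad \ell_e^Y=\epsilon T_e+O_*(\theta^2).$$
For disjoint pairs, $\ell_{ee'}=\ell_e\ell_{e'}$ exactly in both models.

For $e=\{i,j\}$ and $e'=\{j,l\}$, let $A=\sigma E_e+\sigma'E_{e'}$. Then $\det(I+\epsilon A)=1-2\epsilon^2$ and
$$(I+\epsilon A)^{-1}-I=\frac{\epsilon^2A^2-\epsilon A}{1-2\epsilon^2},\qquad A^2=E_e^2+E_{e'}^2+\sigma\sigma'E_{\{i,l\}}.$$
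It follows that
$$\ell^X_{ee'}=\ell^X_e\ell^X_{e'}+O_*(p^{-1}),\qquad \ell^Y_{ee'}=\ell^Y_e\ell^Y_{e'}-\epsilon^2T_{il}+O_*(\theta^3p^{-1/2}+p^{-1}).$$

Here $w_{ee'}=2(F_{jj}F_{il}+F_{ij}F_{jl})$, and the squares of these weights sum to $O(p^2)$ over adjacent pairs. By the Cauchy–Schwarz inequality, the remainders contribute at most $C\theta^3p^2+o(p^2)$ to (9).

Let $S^\circ,T^\circ$ retain only the off-diagonal entries indexed by $J$. Under $Q$, $E\|T^\circ-\widetilde T\|_F^2\le\{C\zeta+o(1)\}p^3$. Moreover, the sum of $w_{ee'}T_{il}$ over adjacent pairs is
$$2\,\mathrm{tr}(F_{JJ})\,\mathrm{tr}(FT^\circ)+O_*(p^2).$$

Next, $\sum_{e\ne e'}w_{ee'}\ell_e\ell_{e'}$ equals $\mathrm{tr}(F\ell F\ell)-\sum_{i\ne j}(F_{ii}F_{jj}+F_{ij}^2)\ell_{ij}^2$. The terms with $F_{ij}^2$ sum to at most $p\max\ell_{ij}^2$, whose mean is $o(p^2)$.

To evaluate the terms with $F_{ii}F_{jj}$, consider the zero-diagonal matrix $(S_{ij}^2-n)_{i,j\in J}$. Along a cycle on four distinct nodes, the variables $S_{ij}/\sqrt n$ converge with all moments to independent standard normals. The expected trace of the fourth power of this matrix is thus $o(p^8)$, so its expected operator norm is $o(p^2)$. The same holds for $(T_{ij}^2-m)$.

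*Part 3: a contradiction.* Write $\simeq$ for equality up to $\{C\theta+C\sqrt\zeta+o(1)\}p^3$. Divide (9) by $\epsilon^2$ and (10) by $\epsilon$. Part 2 gives
$$E_P\{\mathrm{tr}(FS^\circ FS^\circ)-n(\mathrm{tr}F)^2\}\simeq E_Q\{\mathrm{tr}(F\widetilde TF\widetilde T)-m(\mathrm{tr}F)^2-2\,\mathrm{tr}F\,\mathrm{tr}(F\widetilde T)\},$$
$$E_P\,\mathrm{tr}(F\widetilde TFS^\circ)\simeq-E_Q\,\mathrm{tr}(F\widetilde TF\widetilde T).$$

Both $p^{-3}\mathrm{tr}(F\widetilde TF\widetilde T)$ and $p^{-2}(\mathrm{tr}F)^2$ are bounded functions of $Y$. Their means under $P$ and $Q$ therefore differ by $o(1)$. Combining these relations,
$$0\le E_P\|F^{1/2}(S^\circ+\widetilde T)F^{1/2}\|_F^2\simeq E_Q\big[\mathrm{tr}F\cdot\mathrm{tr}\{F((n+m)I-2T)\}\big].$$
By (F2) and the choice of $\eta$, the last expression is at most $-cp^3$, with $c>0$ independent of $\theta$ and $\zeta$. For small $\theta$ and $\zeta$ this is a contradiction. ∎

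## Appendix B. Proofs of technical results

### B.1. Lemma 1 and its proof

**Lemma 1.** Assume Conditions 1–2 and put $r=(\log p/n)^{1/2}$. From any fixed positive fraction of the sample one can compute $\widehat\Omega$, with spectrum in $[(2M)^{-1},2M]$, such that $B=\widehat\Omega^{1/2}\Sigma\widehat\Omega^{1/2}-I$ satisfies
$$\|B\|\le CKr,\qquad\|B\|_F^2\le CsKr^2,\qquad|\mathrm{tr}B|\le C(\sqrt s\,r+sKr^2)$$
with probability $1-O(p^{-10})$, uniformly over $\mathcal C$.

*Proof.* Split the available observations in half. On the first half, use the pairwise scaled Lasso estimator of Ren, Sun, Zhang and Zhou [16], which is also the refinement step of ISEE. For $K\le c_0n/\log p$ and a suitable penalty, its largest entrywise error is at most $C(r+Kr^2)$ with probability $1-O(p^{-10})$, uniformly over $\mathcal G(M,K)$. By Condition 2 this error is at most $C'r$.

Threshold the entries at $2C'r$, and reset the diagonal to one if $\mathcal C=\mathcal G_s$. Call the result $\check\Omega$. On the event above, $\check\Omega-\Omega$ has entries $O(r)$, with at most $K+1$ nonzero entries in each of at most $s$ rows. Hence $\check B=\check\Omega^{1/2}\Sigma\check\Omega^{1/2}-I$ satisfies the first two bounds.

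Let $J$ contain all nodes for the full class, and the non-isolated nodes of $\check\Omega$ otherwise. With the sample covariance $\widehat\Sigma$ of the second half, set
$$p\widehat\tau=\mathrm{tr}(\check\Omega_{JJ}\widehat\Sigma_{JJ})+p-|J|,\qquad\widehat\Omega=\check\Omega/\widehat\tau.$$

Every link at a node $j\notin J$ has strength $O(r)$. The Schur complement formula gives $\Sigma_{jj}-1=O(Kr^2)$ for such nodes, and this difference is zero at isolated nodes. Since $|J|\le s$, Bernstein's inequality gives
$$|\mathrm{tr}(\check\Omega\Sigma)-p\widehat\tau|\le C(\sqrt s\,r+sKr^2)$$
with the required probability. In particular $\widehat\tau=1+o(1)$, and the trace bound follows.

The traceless part of $B$ is that of $\check B$ divided by $\widehat\tau$. Together with the trace bound, this gives the two norm bounds. Finally, replace $\widehat\Omega$ by $I$ whenever it is undefined or its spectrum is outside the stated interval. ∎

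### B.2. Lemma 2 and its proof

**Lemma 2.** If $\sqrt\kappa>1+\sqrt\mu$, $\|B\|=o(1)$, and $C_1,C_2$ are large enough, then step c) fails with probability $O(e^{-cp})$.

*Proof.* By (F2), the empirical laws of $\lambda_i/p-\kappa$ and $\lambda_i'/p-\kappa$ approach the laws of variables $\xi$ and $\xi'$ with
$$\xi+\kappa\sim\mathrm{MP}_\kappa,\qquad\mu-\xi'\sim\mathrm{MP}_\mu.$$
We couple these variables as a martingale.

Consider Brownian motion in $\mathbb R^4$, started at $(a,0,0,0)$ inside the centered ball of radius $R$. By the Poisson formula, the first coordinate $y$ of its exit point has density
$$\frac{2\sqrt{R^2-y^2}}{\pi}\cdot\frac{R^2-a^2}{(R^2+a^2-2ay)^2}=\frac{2\sqrt{R^2-y^2}}{\pi}\cdot\frac{\partial}{\partial a}\,\frac{a}{R^2+a^2-2ay}.$$
Take $R=2\sqrt\alpha$ and integrate against $da/2$ over $0\le a\le2\min(\alpha,1)$. The result is
$$\frac{\sqrt{4\alpha-y^2}}{2\pi(1+\alpha-y)},$$
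which is the density of $\mathrm{MP}_\alpha$ at $1+\alpha-y$.

Now start the motion at a uniform point of the segment $[-1,1]$ of the first axis. Consider two balls centered on that axis: a small one with center $-1$ and radius $2\sqrt\mu$, and a large one with center $1$ and radius $2\sqrt\kappa$. The inequality $\sqrt\kappa>1+\sqrt\mu$ says exactly that the small ball lies strictly inside the large one.

Let $\xi$ be the first coordinate on exit from the large ball. If the starting point is below $2\mu-1$, let $\xi'$ be the first coordinate on exit from the small ball. Otherwise let $\xi'=\mu$, which is the mean starting point on that event. The calculation above shows that $\xi$ and $\xi'$ have the required laws.

By the strong Markov property, $E(\xi\mid\xi')=\xi'$, and the conditional law of $\xi$ has full support $[1-2\sqrt\kappa,1+2\sqrt\kappa]$. Hence $E(\xi-x)_+>E(\xi'-x)_+$ at every interior point $x$.

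The integral of the decreasing quantile function of $\xi$ over $[0,u]$ equals $\min_x\{ux+E(\xi-x)_+\}$. For $0<u<1$ the minimum is attained at an interior point, so this integral strictly exceeds the corresponding integral for $\xi'$. Also, the support of $\xi'$ lies strictly inside that of $\xi$.

By continuity and (F2), there are therefore $\eta,c_0>0$ such that, with $h=\lceil\eta p\rceil$ and probability $1-O(e^{-cp})$,
$$\delta_i\ge0\ \ (i\le h),\qquad\delta_i\le0\ \ (i>p-h),\qquad\sum_{i\le j}\delta_i\ge c_0p^2\ \ (h\le j\le p-h),$$
and $\|\Lambda\|,\|\Lambda'\|\le Cp$.

On this event every withdrawal can be met. Up to index $p-h$, each withdrawal is made from a pool of size at least $c_0p^2$. After that index nothing is added, so the composition of the pool does not change. Thus $f_{ij}\le|\delta_i||\delta_j|/(c_0p^2)\le C_2$. ∎

### B.3. Lemma 3 and its proof

**Lemma 3.** Suppose that step c) succeeds and that $\|B\|$ is below a small constant. Then, for large $p$,
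$$\mathrm{KL}\{\mathrm{Law}(V\mid\Lambda,\Gamma)\,\|\,\pi(B/2,\Lambda')\}\le C(p\|B\|^2+p^{-1})\|B\|_F^2.$$

*Proof.* Take $H$ from (1), and put
$$a=U^THU,\qquad h_t=\sum_i\lambda_i(t)a_{ii},\qquad\pi_t=\pi(H,\Lambda(t)).$$
Along a geodesic $Ue^{uE}$ with $E$ skew-symmetric, the derivative of $a$ is the commutator $[a,E]$. The Hessian of $h_t$ therefore has norm at most $4\|H\|\|\Lambda(t)\|$. So (F1) applies to every $\pi_t$ with $\rho=p/8$.

A plane rotation gives
$$(\partial_{ij}h_t)^2=4\{\lambda_i(t)-\lambda_j(t)\}^2a_{ij}^2,\qquad\partial_{ij}^2h_t=-2\{\lambda_i(t)-\lambda_j(t)\}(a_{ii}-a_{jj}).$$
By (2) and (3), $\mathcal L_th_t=-\sum_i\delta_ia_{ii}=\partial_th_t$. All terms linear in $H$ thus cancel in
$$R_t:=e^{-h_t}\mathcal L_te^{h_t}-\partial_th_t=2\sum_{i<j}f_{ij}\{\lambda_i(t)-\lambda_j(t)\}a_{ij}^2 .$$
The coefficients are $O(p)$, and $\|[a,E]\|_F\le2\|H\|\|E\|_F$. Hence $|\nabla R_t|\le Cp\|B\|\|B\|_F$.

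Let $\nu_t$ be the density of the diffusion. It is smooth and positive, because it is an average of right translates of $\pi_0$. Put $\varphi_t=\nu_t/\pi_t$ and $D(t)=\mathrm{KL}(\nu_t\|\pi_t)$.

The operator $\mathcal L_t$ is symmetric for Haar measure, and $\varphi\,\mathcal L_t\log\varphi\le\mathcal L_t\varphi$. Therefore
$$D'(t)=\int\nu_t(\mathcal L_t\log\varphi_t-\partial_t\log\pi_t)\le E_{\nu_t}\Big(\frac{\mathcal L_t\pi_t}{\pi_t}-\partial_t\log\pi_t\Big)=E_{\nu_t}R_t-E_{\pi_t}R_t.$$
By (F1), $D'\le C\sqrt p\,\|B\|\|B\|_F\sqrt D$. Since $D(0)=0$, we obtain $D(t_1)\le Cp\|B\|^2\|B\|_F^2$.

It remains to replace $\pi_{t_1}$ by the target. Let $\phi=\mathrm{tr}(U^TBU\Lambda')/2-h_{t_1}$. By (1) and $\|\Lambda(t_1)-\Lambda'\|\le C$, the function $\phi$ is Lipschitz with constant $L\le C(p\|B\|+1)\|B\|_F$. By (F1), the required divergence is
$$D(t_1)-E_{\nu_{t_1}}\phi+\log E_{\pi_{t_1}}e^\phi\le\big\{D(t_1)^{1/2}+2L/\sqrt p\big\}^2.\qquad∎$$

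### B.4. Lemma 4 and its proof

**Lemma 4.** Suppose that $I+B$ has spectrum in a fixed compact subset of $(0,\infty)$ and that $C_1$ is large. The divergence of the law of $\Gamma$ in step b) from its law under $N(0,(I+B)^{-1})^{\otimes m'}$ is at most
$$C\{(\mathrm{tr}B)^2+p\|B\|^2\|B\|_F^2+e^{-p}\}.$$

*Proof.* Let $\gamma$ be the standard Gaussian law on $m'\times p$ matrices. Multiply a target sample on the right by an independent Haar rotation. This preserves its singular values and gives the law $\nu\propto e^\psi\gamma$, where
$$\psi(G)=\log\int\exp\{-\mathrm{tr}(U^TBU\,G^TG)/2\}\,dU.$$
We have $\nabla\psi=-G\,E_\pi(U^TBU)$, where $\pi$ has density proportional to the integrand.

On the convex set $\mathcal K=\{\|G\|\le C_1\sqrt p\}$, fact (F1) for Haar measure gives $\mathrm{KL}(\pi\|\mathrm{Haar})\le Cp\|B\|_F^2$. For $\|D\|_F=1$, the function $\mathrm{tr}(DU^TBU)$ is $2\|B\|$-Lipschitz. A second application of (F1) gives
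$$\|E_\pi(U^TBU)-p^{-1}(\mathrm{tr}B)I\|_F\le C\|B\|\|B\|_F.$$
Thus $\psi$ is Lipschitz on $\mathcal K$ with constant $L\le C(|\mathrm{tr}B|+\sqrt p\,\|B\|\|B\|_F)$.

Let $\gamma_{\mathcal K}$ be $\gamma$ conditioned on $\mathcal K$. By (F1) and the Gaussian operator norm bound,
$$\mathrm{KL}(\gamma_{\mathcal K}\|\nu)=\log E_{\gamma_{\mathcal K}}e^{\psi-E_{\gamma_{\mathcal K}}\psi}-\log\nu(\mathcal K)\le L^2/2+2e^{-p}.$$
Passing to singular values cannot increase the divergence. ∎

### B.5. Lemma 5 and its proof

Fan and Montanari [10] determine the limiting norm of matrices of the following kind. We need only a bound in expectation.

**Lemma 5.** Let $x_1,\dots,x_v$ be independent $N(0,I_n)$ vectors with $v,n=O(p)$. For $0<\theta\le1$, let $\phi(u)=\sinh(\theta u)-\theta u$. Let $N$ have zero diagonal and off-diagonal entries $\phi(x_i^Tx_j/\sqrt p)$. Then $E\|N\|\le C\theta^3\sqrt p$ for large $p$.

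*Proof.* Averaging over a random bipartition of the indices gives $E\|N\|\le4E\|\phi(Z)\|$. Here $\phi$ acts entrywise, $Z_{ij}=x_i^Tx_j'/\sqrt p$, and the $x_j'$ are independent copies.

Since $\phi$ is odd, $\phi(Z)$ has mean zero given $X=(x_1,\dots,x_v)$. The Maurey–Pisier inequality [15] states that
$$E\|f(G)-Ef(G)\|\le(\pi/2)\,E\|Df(G)[G']\|$$
for smooth $f$ and independent standard Gaussian vectors $G,G'$. Apply it conditionally on $X$. The Gaussian increment of $Z$ has covariance at most $\|X\|^2/p$ times the identity, so Jensen's inequality gives
$$E\|N\|\le C\,E\{p^{-1/2}\|X\|\,\|\phi'(Z)\circ\Xi\|\},$$
where $\Xi$ is an independent standard Gaussian matrix and $\circ$ is the entrywise product.

For a fixed matrix $a$, Latała's inequality [12] gives
$$E\|a\circ\Xi\|\le C\Big\{\max_i\|a_{i\cdot}\|_2+\max_j\|a_{\cdot j}\|_2+\Big(\sum_{i,j}a_{ij}^4\Big)^{1/4}\Big\}.$$
We apply this with $|\phi'(u)|\le\theta^3e^{|u|}$.

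We have $Ee^{4|Z_{ij}|}\le C$. Given $x_i$, the sum $\sum_je^{2|Z_{ij}|}$ has independent terms and mean at most $2ve^{2\|x_i\|^2/p}$. Its expected conditional variance is $O(p)$. Bounding the largest deviation by the square root of the sum of squared deviations gives
$$E\max_i\sum_je^{2|Z_{ij}|}=O(p),$$
and the same holds for columns. The Cauchy–Schwarz inequality and $E\|X\|^2=O(p)$ complete the proof. ∎
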